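# A Short Proof of the Error Bound for Survival Analysis via Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the Wasserstein error bound of Yanagisawa and Akiyama for their two-step algorithm for survival analysis. The original argument follows the errors of the two marginal distributions through a linearization of the algorithm. We follow a single number instead: the copula mass of the part of the true at-risk rectangle that the estimated rectangle misses. Inclusions between rectangles show that errors in this quantity accumulate additively, for every copula. The theorem follows in full, with explicit constants and without the assumption that the density estimation error is small.

## 1 Introduction

Survival analysis with two competing risks concerns latent times $T_1$ and $T_2$, of which only the minimum and its index are observed. These observations do not determine the marginal distributions (Tsiatis, 1975). They do so, under regularity conditions, once the copula is known (Zheng & Klein, 1995). Yanagisawa & Akiyama (2025) use this fact in a two-step algorithm: any density estimator supplies the probabilities of the observable outcomes in $B$ time bins, and a recursion converts them into marginal distributions. Their main theorem bounds the Wasserstein error of the output in terms of $B$ and the error $\epsilon$ of the first step.

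Their proof, the only one we know of, is an induction on the coordinatewise errors. It needs a priori bounds on the estimated increments, mean value expansions, estimates of second derivatives of the copula, and a case analysis for a quadratic remainder. Its induction hypothesis grows geometrically from bin to bin, and it requires $\epsilon$ to be small and $B$ to be large. This raises two questions.

**Q1: Can the recursion be analyzed without linearizing it?** Yes. The true and estimated marginals each define a rectangle in the unit square. If the rectangles are nested, conservation of mass shows that they are close. If they cross, three comparisons of rectangles show that the missed mass has grown by at most the error of the current bin (Proposition 1). Neither case uses any regularity of the copula.

**Q2: Does this recover the whole theorem?** Yes. An area estimate converts the distance between the rectangles into a distance between the marginals, and integration over time gives the bound (Theorem 1). The restrictions on $\epsilon$ and $B$ disappear, and the coefficient of $\epsilon$ improves from $B^{1+\tau}$ to $B(\tau\log B)^2$.

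The closest earlier idea is due to Zheng & Klein (1995), who establish identifiability by reading observable probabilities as copula masses of regions in the unit square. Proposition 1 can be viewed as a quantitative, discrete counterpart of their argument. Carrière (1995) approaches the same inversion through differential equations, and Rivest & Wells (2001) solve it explicitly for Archimedean copulas. The principle that conservation and monotonicity yield $L^1$ stability is familiar from Crandall & Tartar (1980). None of these results is invoked below. The only outside result we need is the classical formula for the Wasserstein distance on the line.

References to numbered items of Yanagisawa & Akiyama (2025) follow the manuscript version in which the bound is Theorem 2 and is proved in Appendix D.

## 2 Preliminaries

Fix a feature vector $x$. All probabilities are conditional on $x$, which we drop from the notation. Let $B\ge2$ and $\zeta_b=\frac bB\zeta_B$ for $0\le b\le B$. For $k=1,2$, the time $T_k$ has cumulative distribution function (CDF) $F_k$, with $F_k(0)=0$ and $F_k(\zeta_B)=1$. Let $T=\min\{T_1,T_2\}$, and let $\Delta$ be an index attaining the minimum. The observable bin probabilities are

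$$r_{b,k}=\Pr(\zeta_{b-1}<T\le\zeta_b,\ \Delta=k).$$

**Copula Measure.** Let $C$ be the copula of $(T_1,T_2)$, so that $\Pr(T_1\le t_1,T_2\le t_2)=C(F_1(t_1),F_2(t_2))$. Let $P$ be the probability measure on $[0,1]^2$ with CDF $C$. Put $u_b=F_1(\zeta_b)$ and $v_b=F_2(\zeta_b)$. We call

$$Q_b=(u_b,1]\times(v_b,1]$$

the *at-risk rectangle*, because $P(Q_b)=\Pr(T>\zeta_b)$.

**Strips and Corner.** The L-shaped set $Q_{b-1}\setminus Q_b$ is the union of two strips that overlap in a corner. Their masses are

$$
\begin{aligned}
q_{\{1\},b}&=P\big((u_{b-1},u_b]\times(v_{b-1},1]\big),\\
q_{\{2\},b}&=P\big((u_{b-1},1]\times(v_{b-1},v_b]\big),\\
q_{\{1,2\},b}&=P\big((u_{b-1},u_b]\times(v_{b-1},v_b]\big).
\end{aligned}
$$

Thus $q_{\{k\},b}$ is the probability that $T_k$ falls in bin $b$ and the other time does not fall in an earlier bin. This event is necessary for risk $k$ to be observed in bin $b$. It is also sufficient unless both times fall in bin $b$, which has probability $q_{\{1,2\},b}$. Hence

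$$r_{b,1}+r_{b,2}=P(Q_{b-1})-P(Q_b),\tag{1}$$

$$q_{\{k\},b}-q_{\{1,2\},b}\ \le\ r_{b,k}\ \le\ q_{\{k\},b}.\tag{2}$$

## 3 Two-Step Algorithm

We recall the algorithm of Yanagisawa & Akiyama (2025).

### 3.1 Step 1: Estimation of Bin Probabilities

A density estimator returns numbers $\hat r_{b,k}$. All that is assumed about them is

$$|\hat r_{b,k}-r_{b,k}|\le\epsilon\qquad\text{for all } b,k.\tag{3}$$

### 3.2 Step 2: Recovery of the Marginals

Fix weights $w_1,w_2\ge0$ with $w_1+w_2=1$. Starting from $\hat u_0=\hat v_0=0$, the algorithm finds $(\hat u_b,\hat v_b)$ for $b=1,\dots,B-1$ by solving

$$\hat r_{b,k}=\hat q_{\{k\},b}-w_k\,\hat q_{\{1,2\},b},\qquad k=1,2.\tag{4}$$

A hat on $q$ or $Q$ means that $u,v$ are replaced by $\hat u,\hat v$, with the same measure $P$. The outputs are the step functions $\hat F_1(t)=\hat u_b$ and $\hat F_2(t)=\hat v_b$ for $\zeta_b\le t<\zeta_{b+1}$, with $\hat F_k(\zeta_B)=1$. As in the original theorem, the outputs are CDFs and solve (4) exactly.

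Equation (4) divides the mass of the corner between the two risks. Therefore **(1) and (2) also hold with hats**, for $1\le b\le B-1$. We use nothing else about the recursion.

## 4 Theoretical Analysis

The hypotheses are those of Assumption 1 of Yanagisawa & Akiyama (2025), with their constant $\delta_0=8c_0L/\ell$ written out.

**Assumption 1.** *There are positive constants $c_0,c_1,\ell,L,\tau$ with the following properties.*

*(1) (Bin masses.) $F_k(\zeta_b)-F_k(\zeta_{b-1})\le c_0/B$ for all $b$ and $k$.*

*(2) (Copula density.) $C$ is of class $\mathcal C^2$, its second partial derivatives are at most $L$, and $\partial^2C/\partial u\,\partial v\ge\ell$.*

*(3) (Tails.) With*

$$\delta=\frac{8c_0L}{\ell\,\tau\log B},\qquad b_0=\max\{b: F_k(\zeta_b)\le1-\delta\text{ for }k=1,2\},$$

*we have $F_k(\zeta_{b_0})\ge1-c_1/\log B$ for $k=1,2$.*

From the second condition we use only that $P$ has a density between $\ell$ and $L$. Since total masses equal one, $\ell\le1\le L$ and $c_0\ge1$. The third condition presupposes that $b_0$ exists, so $\delta\le1$. Also $b_0<B$, because $F_k(\zeta_B)=1$.

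Let $\mu_k$ and $\hat\mu_k$ be the distributions with CDFs $F_k$ and $\hat F_k$, and let $W_1$ denote the 1-Wasserstein distance.

**Theorem 1.** *Under Assumption 1 and (3), put $R=c_1\dfrac{B-b_0}{B\log B}$. Then, for $k=1,2$,*

$$W_1(\hat\mu_k,\mu_k)\ \le\ \zeta_B\left((\tau\log B)^2\Big(B\epsilon+\frac1B\Big)+R\right)\ \le\ \zeta_B\left(B^{1+\tau}\epsilon+(1+\tau^4)R\right).\tag{5}$$

The proof is in Appendix A. The last bound in (5) is Theorem 2 of Yanagisawa & Akiyama (2025), with implied constant $1+\tau^4$. Their additional hypothesis $\epsilon\le c_\epsilon/B$ is not needed, and every choice of weights is covered.

## 5 Conclusion

When its error is measured by copula mass, the recursion is stable for every copula. The density bounds enter only afterwards: the upper bound makes the corners light, and the lower bound turns mass into distance. Separating these steps removes the need for a perturbation analysis.

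## A Proofs

We begin with the symmetric difference of the two at-risk rectangles. This part does not use Assumption 1.

**Proposition 1** (Errors accumulate additively). *For any copula, if (3) holds, then for $0\le b\le B-1$,*

$$P(Q_b\,\triangle\,\hat Q_b)\le6b\epsilon+2\sum_{j=1}^bq_{\{1,2\},j}.$$

*Proof.* Sum (1) over the first $b$ bins, with and without hats. Since $Q_0=\hat Q_0$, (3) gives

$$|P(\hat Q_b)-P(Q_b)|\le2b\epsilon.\tag{6}$$

Let $d_b=P(Q_b\setminus\hat Q_b)$. Then $P(Q_b\triangle\hat Q_b)=2d_b+P(\hat Q_b)-P(Q_b)$, so it suffices to prove

$$d_b\le2b\epsilon+\sum_{j=1}^bq_{\{1,2\},j}.\tag{7}$$

We use induction, starting from $d_0=0$. If one of $Q_b,\hat Q_b$ contains the other, (7) follows from (6).

Otherwise, after exchanging the two risks if necessary, $\hat u_b>u_b$ and $\hat v_b<v_b$. Then $Q_b\setminus\hat Q_b=(u_b,\hat u_b]\times(v_b,1]$. In terms of the nondecreasing function $h(u)=P\big((0,u]\times(v_b,1]\big)$, this says that $d_b=h(\hat u_b)-h(u_b)$. We have

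$$
\begin{aligned}
h(\hat u_b)-h(\hat u_{b-1})&\ \le\ \hat q_{\{1\},b}-\hat q_{\{1,2\},b}\ \le\ \hat r_{b,1},\\
h(\hat u_{b-1})-h(u_{b-1})&\ \le\ d_{b-1},\\
h(u_{b-1})-h(u_b)&\ =\ q_{\{1,2\},b}-q_{\{1\},b}\ \le\ q_{\{1,2\},b}-r_{b,1}.
\end{aligned}
$$

The first line uses $(v_b,1]\subseteq(\hat v_b,1]$ and (2) with hats. In the second, the left side is either nonpositive or the mass of $(u_{b-1},\hat u_{b-1}]\times(v_b,1]$, a subset of $Q_{b-1}\setminus\hat Q_{b-1}$. The third uses (2). Adding the three lines and applying (3) gives

$$d_b\le d_{b-1}+\epsilon+q_{\{1,2\},b},$$

which completes the induction. $\square$

The passage to $W_1$ uses the following formula.

**Lemma 1** (Vallender, 1974). *If $\mu,\nu$ are probability measures on $\mathbb R$ with finite first moments and CDFs $F,G$, then $W_1(\mu,\nu)=\int_{\mathbb R}|F(t)-G(t)|\,dt$.*

*Proof of Theorem 1.*

**Error at the grid points.** Let $b\le b_0$. At a height $v\in(v_b,1]$, the horizontal section of $Q_b\triangle\hat Q_b$ has length $|\hat u_b-u_b|$ if $v>\hat v_b$, and length $1-u_b$ otherwise. Both numbers lie in $[0,1]$, so each is at least their product. Since the density of $P$ is at least $\ell$,

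$$P(Q_b\triangle\hat Q_b)\ \ge\ \ell(1-v_b)(1-u_b)\,|\hat u_b-u_b|\ \ge\ \ell\delta^2|\hat u_b-u_b|.$$

Vertical sections give the same bound with $|\hat v_b-v_b|$. Each corner has sides at most $c_0/B$, so $q_{\{1,2\},j}\le Lc_0^2/B^2$. Proposition 1 now gives

$$|\hat F_k(\zeta_b)-F_k(\zeta_b)|\ \le\ E:=\frac{6B\epsilon+2Lc_0^2/B}{\ell\delta^2}\qquad(b\le b_0).\tag{8}$$

**Integration over time.** For $0\le t<\zeta_{b_0}$, (8) and Assumption 1(1) give $|\hat F_k(t)-F_k(t)|\le E+c_0/B$. For $\zeta_{b_0}\le t\le\zeta_B$, both $F_k(t)$ and $\hat F_k(t)$ lie in $[1-c_1/\log B-E,\,1]$, by monotonicity, (8) at $b_0$, and Assumption 1(3). They therefore differ by at most $E+c_1/\log B$. The second range has length $\zeta_B(B-b_0)/B$, so Lemma 1 yields

$$W_1(\hat\mu_k,\mu_k)\le\zeta_B\Big(E+\frac{c_0}B+R\Big).\tag{9}$$

**Constants.** Write $s=\tau\log B$, and recall that $\ell,\delta\le1\le L,c_0$. The definition of $\delta$ gives $\ell\delta^2\ge64Lc_0^2/s^2$, and so

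$$E+\frac{c_0}B\ \le\ \frac{6B\epsilon+3Lc_0^2/B}{\ell\delta^2}\ \le\ s^2\Big(B\epsilon+\frac1B\Big).$$

With (9), this proves the first inequality in (5).

For the second, $s^2\le e^s=B^\tau$ gives $s^2B\epsilon\le B^{1+\tau}\epsilon$. It remains to absorb $s^2/B$. By Assumption 1, both $c_1/\log B$ and $c_0(B-b_0)/B$ are at least $1-F_k(\zeta_{b_0})\ge\delta$. Multiplying them gives $R\ge\delta^2/c_0\ge64/s^2$. Since $(\log B)^4\le4!\,e^{\log B}=24B$,

$$\frac{s^2}B=\frac{\tau^4(\log B)^4}{Bs^2}\le\frac{24\tau^4}{s^2}\le\tau^4R.$$

This proves the second inequality in (5). $\square$
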